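# How much can the bootstrap gain over Simes? Reverse inequalities for the joint error rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post hoc bounds on the False Discovery Proportion (FDP) can be sharpened by using the bootstrap to raise the Simes thresholds. We determine how far these thresholds can rise. For $m$ Gaussian statistics with any correlation, we prove that the joint error rate of a sequence of thresholds is at least their harmonic mean. The Simes test at level $\lambda$ thus has size at least $\lambda/H_m$, where $H_m=1+1/2+\dots+1/m$. This reverses Hommel's inequality with the same constant, and it also holds for exact $t$- and $F$-tests with Gaussian noise. We deduce that the step-down bootstrap at level $\alpha$ asymptotically never improves on All Resolutions Inference at any level above $\alpha H_m$. The constant is asymptotically sharp, so that the largest possible gain is $(1+o(1))\log m$. For stationary random fields we show, via Gaussian isoperimetry, that the sharp bound on the gain is instead $(1+o(1))\sqrt{\pi\log(m/\alpha)}$.

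## 1 Introduction

In brain imaging and in transcriptomics, a linear model is fitted at each of many thousands of voxels or genes. The sets that are reported are usually chosen after looking at the data. Post hoc inference (Goeman and Solari, 2011) allows for this by bounding the number of false discoveries in all sets at once. The standard bounds, including All Resolutions Inference (ARI; Rosenblatt et al., 2018; Goeman et al., 2019), rest on the inequality of Simes (1986). They compare the $k$th smallest of $m$ $p$-values with $\alpha k/m$.

These bounds are often conservative when the tests are correlated. One remedy is to replace $\alpha$ by a value $\lambda^*$ obtained by resampling (Hemerik et al., 2019; Blanchard et al., 2020). Davenport, Thirion and Neuvial (2022) showed that the residual bootstrap does this correctly for multiple contrasts in the linear model. On a gene expression dataset they found $\lambda^*=0.22$ at $\alpha=0.1$, a gain of 2.2.

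It is natural to ask how large the gain $\lambda^*/\alpha$ could be on other data. For the Bonferroni threshold the answer is $m$, attained when all the tests coincide. The Simes test, however, is exact both for independent tests and for identical ones, so the extreme case must lie elsewhere.

The question calls for lower bounds on the size of the Simes test, whereas most existing theory gives upper bounds. At level $\lambda$ the size is at most $\lambda H_m$ under any dependence (Hommel, 1983), and at most $\lambda$ under positive dependence (Sarkar, 1998; Benjamini and Yekutieli, 2001). For two-sided Gaussian tests with arbitrary correlation, Wei (2026) proved the bound $e\lambda$. Zhang (2026) proved the bound $\lambda$ for fixed $m$ and small $\lambda$, and identified the cases of equality.

Lower bounds are known for particular structures. The Simes inequality reverses under certain forms of negative dependence (Block et al., 2008). For equicorrelated one-sided tests, Finner et al. (2007) showed that the size has a positive limit as $m\to\infty$. For a general correlation matrix we are not aware of any earlier bound beyond the trivial order $\lambda/m$.

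In this work we prove the lower bound $\lambda/H_m$ for every correlation matrix, as a special case of an inequality for arbitrary thresholds. We construct matrices which attain it asymptotically at small levels. The same construction shows that the size at a fixed level can tend to zero, unlike in the equicorrelated model. Finally we solve the corresponding problem for stationary fields. Proofs are given in the Appendix.

## 2 Notation and general framework

### 2.1 Linear model framework

Let $\mathcal V$ be a finite set. At each $v\in\mathcal V$ we observe
$$Y_n(v)=X_n\beta(v)+E_n(v),$$
where $X_n\in\mathbb R^{n\times d}$ and the $n$ components of $E_n$ are i.i.d. mean-zero random fields. We test $L$ contrasts, the rows of a matrix $C$, at each point using two-sided $t$-tests. This gives a set $\mathcal H$ of $m=L|\mathcal V|$ hypotheses.

Our statements about the bootstrap use only the following property.

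**Assumption 1.** Given the data, the bootstrap replicates of the $m$ statistics are i.i.d. For almost every data sequence, their conditional law converges as $n\to\infty$ to $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix.

This is the conclusion of Theorem 3.2 of Davenport et al. (2022) for the residual bootstrap. When $L=1$, $\Sigma$ is the correlation matrix of the noise, so every correlation matrix can occur. We allow $\Sigma$ to be singular. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and survival function.

### 2.2 Bounds on the False Discovery Proportion

The **joint error rate** of thresholds $t_1\le\dots\le t_m$ is the probability that, for some $k$, the $k$th smallest null $p$-value is at most $t_k$. The **linear template** is $t_k=\lambda k/m$. If its joint error rate is at most $\alpha$, then with probability at least $1-\alpha$,
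$$\overline V_\lambda(S)=\min_{1\le k\le m}\Big(\big|\{i\in S:p_i>\lambda k/m\}\big|+k-1\Big)$$
bounds the number of true nulls in every $S\subset\mathcal H$ (Blanchard et al., 2020). Note that $\overline V_\lambda$ is nonincreasing in $\lambda$.

The Simes bound is $\overline V_\alpha$. The ARI bound is $\overline V_{\alpha m/h(\alpha)}$, where
$$h(\alpha)=\max\{0\le i\le m:\ p_{(m-i+j)}>\alpha j/i\text{ for all }1\le j\le i\}.$$
It is taken to be zero if $h(\alpha)=0$.

For nonempty $I\subset\mathcal H$, let $p_{(k:I)}$ be the $k$th smallest $p$-value in $I$. Let $\lambda^*(I)$ be the empirical $\alpha$-quantile of $\min_k mp_{(k:I)}/k$ over $B$ bootstrap replicates. The single-step bootstrap bound is $\overline V_{\lambda^*(\mathcal H)}$. The step-down procedure starts from $I_0=\mathcal H$ and iterates
$$I_j=\{i:p_i\ge\lambda^*(I_{j-1})/m\}$$
until it reaches a fixed set $\hat I$. It then reports $\overline V_{\lambda^*(\hat I)}$, or zero if $\hat I$ is empty.

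### 2.3 The gain from calibration

Let $Z\sim N(0,\Sigma)$ and $p_i=2\bar\Phi(|Z_i|)$. The size of the Simes test at level $\lambda$ is
$$J(\lambda,\Sigma)=\mathbb P\big(p_{(k)}\le\lambda k/m\text{ for some }1\le k\le m\big).$$
We call this event a **crossing**. The function $J(\cdot,\Sigma)$ increases continuously from 0 to 1 on $[0,1]$. Let $\lambda_\alpha(\Sigma)$ be the smallest solution of $J(\lambda,\Sigma)=\alpha$. This is the limit of $\lambda^*(\mathcal H)$ as $B\to\infty$ and then $n\to\infty$ (Davenport et al., 2022, Theorem 3.3).

**Definition 2.1.** The **gain** at level $\alpha$ is $\lambda_\alpha(\Sigma)/\alpha$.

## 3 Lower bounds on the joint error rate

### 3.1 Lipschitz dependence

We need a condition which says that moving one statistic cannot move any other by more.

**Definition 3.1.** Statistics $T_1,\dots,T_m$ are **Lipschitz dependent** if the following hold.

a) They have a common log-concave density, with survival function $\bar F$.

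b) For each $i$ there is a random element $U_i$, independent of $T_i$, such that $T_j=g_{ij}(T_i,U_i)$ for all $j$. Here each $g_{ij}(\cdot,u)$ is 1-Lipschitz on the support of the density, and $g_{ii}(x,u)=x$.

The associated $p$-values are $p_i=\bar F(T_i)$.

**Proposition 3.2.** *The following are the $p$-values of Lipschitz dependent statistics.*

*a) The one-sided $p$-values, or the two-sided $p$-values, of $Z\sim N(0,\Sigma)$ for any correlation matrix $\Sigma$.*

*b) The $p$-values of the $F$-tests of $C\beta(v)=0$ at the points where this hypothesis holds. Here $X_n$ is fixed of rank $d<n$, $C$ has rank $L$, and the noise fields are Gaussian with positive variances and any covariance.*

When $L=1$, part b) covers two-sided $t$-tests at every sample size, with the variance estimated separately at each point.

### 3.2 The harmonic mean inequality

**Theorem 3.3.** (Harmonic mean inequality.) *For Lipschitz dependent statistics and any $0<t_1\le\dots\le t_m\le1$,*
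$$\sum_{k=1}^m\frac{\mathbb P(p_{(k)}\le t_k)}{t_k}\ge m.$$
*In particular,*
$$\mathbb P\big(p_{(k)}\le t_k\text{ for some }k\big)\ \ge\ \Big(\frac1m\sum_{k=1}^m\frac1{t_k}\Big)^{-1}.$$

Thus a template which is valid at level $\alpha$ under the global null has harmonic mean at most $\alpha$. This is so even if it is designed with full knowledge of the dependence. For the linear template we obtain the following corollary.

**Corollary 3.4.** (Reverse Hommel inequality.) *For Lipschitz dependent statistics, the Simes test at level $\lambda\in(0,1]$ has size at least $\lambda/H_m$. In particular, for all $m$, $\Sigma$ and $\alpha\in(0,1)$,*
$$J(\lambda,\Sigma)\ge\lambda/H_m\qquad\text{and}\qquad\lambda_\alpha(\Sigma)\le\alpha H_m.$$

If only $m_0\ge1$ hypotheses are null, applying this to the nulls shows that the linear template has joint error rate at least $\lambda m_0/(mH_{m_0})$.

**Remark 3.5.** Positive dependence alone gives no such bound. With probability $\varepsilon$ draw all the $p_i$ independently and uniformly from $[0,\varepsilon]$, and otherwise draw them from $(\varepsilon,1]$. They are marginally uniform and satisfy the total positivity condition of Sarkar (1998). In the second case a crossing at rank $k$ requires $k>m\varepsilon/\lambda$, and by Chernoff's bound has probability at most $(\lambda e^{1-\lambda})^k$. Fix $\lambda<1$ and take $\varepsilon$ to be a large multiple of $(\log m)/m$. The size is then $O((\log m)/m)$.

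## 4 The gain of the bootstrap in the linear model

### 4.1 Comparison with the parametric approaches

Corollary 3.4 applies to every subset of the hypotheses, and so it limits the step-down procedure as well.

**Theorem 4.1.** *Suppose that Assumption 1 holds and that $\alpha H_m<\alpha'<1$. With probability tending to one as $B\to\infty$ and then $n\to\infty$,*
$$\lambda^*(I)\le\alpha'm/|I|\quad\text{for all nonempty }I\subset\mathcal H.\tag{1}$$
*On this event, for every $S\subset\mathcal H$,*
$$\overline V_{\lambda^*(\mathcal H)}(S)\ge\overline V_{\alpha'}(S)\qquad\text{and}\qquad\overline V_{\lambda^*(\hat I)}(S)\ge\overline V_{\alpha'm/h(\alpha')}(S).$$

In other words, whatever the step-down bootstrap concludes at level $\alpha$, ARI concludes at level $\alpha'$.

### 4.2 Sharpness

For $a\ge0$, define
$$\gamma(a)=\begin{cases}(1+a)/e,&a\le1/(e-1),\\ a\log(1+1/a),&a>1/(e-1).\end{cases}$$
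This function increases from $1/e$ to 1.

**Theorem 4.2.** (Sharpness.) *Suppose that $\lambda_m\to\lambda_0\in[0,1)$ and $\log(1/\lambda_m)/\log m\to a\in[0,\infty)$. Then there are $m\times m$ correlation matrices $\Sigma_m$, with nonnegative entries, such that*
$$J(\lambda_m,\Sigma_m)\le(1+o(1))\,\frac{-\log(1-\lambda_m)}{\gamma(a)\log m}.$$

The matrices consist of many independent blocks. Each block has one common factor, on which its members load unequally. A single large factor value can then produce crossings over a wide range of ranks at once, so the events $\{p_{(k)}\le t_k\}$ overlap heavily.

**Corollary 4.3.** *As $m\to\infty$,*
$$\sup_{\alpha\in(0,1)}\ \sup_\Sigma\ \frac{\lambda_\alpha(\Sigma)}\alpha=(1+o(1))\log m.$$
*For each fixed $\lambda\in(0,1)$,*
$$\frac{\lambda-o(1)}{\log m}\le\inf_\Sigma J(\lambda,\Sigma)\le\frac{-e\log(1-\lambda)+o(1)}{\log m}.$$
*Hence $\sup_\Sigma\lambda_\alpha(\Sigma)\to1$ for each fixed $\alpha\in(0,1)$.*

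### 4.3 Stationary random fields

Noise in images is often modelled as stationary, as it is in the simulations of Davenport et al. (2022). The possible gain is then of smaller order. We allow any mask which fills a fixed fraction of a box, and assume neither smoothness nor decay of correlations.

**Theorem 4.4.** (Stationary fields.) *Fix $D\in\mathbb N$ and $\omega\ge1$. Let $\mathcal V\subset\mathbb Z^D$ have $m$ points and lie in a box with at most $\omega m$ points. Let $\Sigma$ be the restriction to $\mathcal V$ of a stationary correlation function on $\mathbb Z^D$.*

*a) As $m\to\infty$, uniformly in $\mathcal V$, $\Sigma$ and $\lambda\in(0,1)$,*
$$J(\lambda,\Sigma)\ge(1-o(1))\frac{\lambda}{\sqrt{\pi\log(m/\lambda)}}.$$

*b) Let $\mathcal V$ be a cube, and let $\lambda_m$ be as in Theorem 4.2 with $a<1$. Then there are stationary $\Sigma_m$ such that*
$$J(\lambda_m,\Sigma_m)\le\frac{1+o(1)}{1-\lambda_0}\,\frac{\lambda_m}{\sqrt{\pi\log(m/\lambda_m)}}.$$

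By a), the gain for a single contrast is at most $(1+o(1))\sqrt{\pi\log(m/\alpha)}$. By b), this is attained whenever $\alpha\sqrt{\log m}\to0$ and $\alpha=m^{-o(1)}$. With $L$ contrasts, a crossing for one contrast at level $\lambda/L$ is a crossing for the whole family at level $\lambda$. The bound on the gain is therefore multiplied by at most $L$.

## 5 Discussion

We have shown that calibration raises the Simes thresholds by a factor of at most $H_m$. Together with the upper bound of Wei (2026), this places the limiting bootstrap threshold in $[\alpha/e,\ \alpha H_m]$ for every design, set of contrasts and noise covariance. For stationary noise the largest gain is only of order $\sqrt{\log m}$, so the extreme gains require heterogeneous dependence.

The general bound is informative when $\alpha H_m<1$. The transcriptomic data of Davenport et al. (2022) have $m=12{,}531$ and $H_m\approx10.0$. At their level $\alpha=0.1$ the bound imposes no restriction. At levels 0.05 and 0.01 it caps the limiting threshold at about 0.5 and 0.1.

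Some questions remain open. At a fixed level we have found the order of the smallest size but not its exact constant. For small $\lambda$ the two bounds in Corollary 4.3 differ by a factor of about $e$, and those in Theorem 4.4 differ by $1/(1-\lambda)$. Our statements about the bootstrap also take $n\to\infty$ before $m\to\infty$. Proposition 3.2b removes this restriction for exactly calibrated tests with Gaussian noise, but it covers only one $t$- or $F$-test per point.

## Appendix A Proofs for Sections 3 and 4.1

Throughout the Appendix, $N(t)=|\{i:p_i\le t\}|$, so that $p_{(k)}\le t$ if and only if $N(t)\ge k$.

### A.1 Proof of Proposition 3.2

a) Write $Z_j=\Sigma_{ij}Z_i+Z'_j$, where $Z'$ is independent of $Z_i$ and $|\Sigma_{ij}|\le1$. For $T=Z$ take $U_i=Z'$. For $T_j=|Z_j|$ take $U_i=(\operatorname{sign}Z_i,Z')$ and
$$g_{ij}(x,U_i)=|\Sigma_{ij}\operatorname{sign}(Z_i)\,x+Z'_j|.$$
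The normal and half-normal densities are log-concave.

b) Let $\mathcal A$ be the column space of $X_n(X_n^TX_n)^{-1}C^T$, and let $\mathcal B$ be the residual space. These are orthogonal, with dimensions $L$ and $n-d$. At a null point $j$, let $y_j$ be the projection of $Y_n(j)$ onto $\mathcal A\oplus\mathcal B$. In an orthonormal basis, the coordinates of $(y_j)_j$ are i.i.d. copies of the noise field.

Let $\theta_j$ be the angle between $y_j$ and $\mathcal A$. The $F$-statistic is $\frac{n-d}L\cot^2\theta_j$, so we may take $T_j=-\theta_j$. The density of $\theta_j$ on $(0,\pi/2)$ is proportional to $\cos^{L-1}\theta\,\sin^{n-d-1}\theta$, which is log-concave.

Fix $i$ and write $y_i=\|y_i\|(e_1\cos\theta_i+e_2\sin\theta_i)$, with unit vectors $e_1\in\mathcal A$ and $e_2\in\mathcal B$. Then $\theta_i$ is independent of $(\|y_i\|,e_1,e_2)$. Let $O_\theta$ be the rotation by $\theta$ in the plane $(e_1,e_2)$, and set
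$$U_i=\big(e_1,e_2,(O_{-\theta_i}y_j)_j\big).$$
Gaussian regression gives $y_j=c_jy_i+y_j'$, where $(y'_j)_j$ is independent of $y_i$ and has a law which is invariant under a common rotation. Hence $(O_{-\theta_i}y_j')_j$ is also independent of $y_i$. Since
$$O_{-\theta_i}y_j=c_j\|y_i\|e_1+O_{-\theta_i}y_j',$$
it follows that $U_i$ is independent of $\theta_i$.

Finally, $O_\theta$ moves each unit vector at speed at most one, and the angle to $\mathcal A$ is a distance function on the sphere. So the angle between $O_\theta u$ and $\mathcal A$ is 1-Lipschitz in $\theta$ for every $u\ne0$. Taking $u=O_{-\theta_i}y_j$ defines $g_{ij}$. ∎

### A.2 Proof of Theorem 3.3

The proof starts from a decomposition over hypotheses, as in Benjamini and Yekutieli (2001). Conditioning on regression residuals is a standard device (e.g. Fithian and Lei, 2022). The monotonicity below is a relative of that used for Gaussian maxima by Chernozhukov et al. (2015), and Wei (2026) uses the same quantile coupling to prove upper bounds.

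By continuity we may assume that $t_m<1$. Write $N_k=N(t_k)$. Since $\sum_i1[p_i\le t_k]=N_k$,
$$\frac{\mathbb P(N_k\ge k)}{t_k}=\sum_{i=1}^m\mathbb E\left[\frac{1[N_k\ge k]}{N_k}\,\middle|\,p_i\le t_k\right].$$
It therefore suffices to show that, for each $i$,
$$\sum_{k=1}^m\mathbb E\left[\frac{1[N_k\ge k]}{N_k}\,\middle|\,p_i\le t_k\right]\ge1.\tag{2}$$

We realise the $m$ conditional laws in (2) on one probability space. A log-concave density has a log-concave survival function, so $Q(x)=\bar F^{-1}(e^{-x})$ is increasing and concave on $(0,\infty)$. Let $x_k=\log(1/t_k)$, and let $\zeta$ be a standard exponential variable independent of $U_i$. Given $p_i\le t_k$, the pair $(T_i,U_i)$ has the law of $(Q(x_k+\zeta),U_i)$. Thus the conditional law of $N_k$ is that of $n_k=|A_k|$, where
$$A_k=\big\{j:\ g_{ij}(Q(x_k+\zeta),U_i)\ge Q(x_k)\big\}.$$

Each $A_k$ contains $i$. Since $x_k\ge x_{k+1}$, concavity gives
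$$0\le Q(x_k+\zeta)-Q(x_{k+1}+\zeta)\le Q(x_k)-Q(x_{k+1}).$$
In passing from $k$ to $k+1$, the threshold therefore falls by at least as much as any of the 1-Lipschitz functions $g_{ij}$. Hence $A_k\subset A_{k+1}$, and
$$1\le n_1\le\dots\le n_m\le m.$$

Let $r$ be the smallest $k$ such that $n_k\le k$. Then $n_r=r$. This is clear if $r=1$, and otherwise follows from $n_r\ge n_{r-1}>r-1$. For every $k\le r$ we have $k\le n_k\le r$, and so
$$\sum_{k=1}^m\frac{1[n_k\ge k]}{n_k}\ge\sum_{k=1}^r\frac1r=1.$$
Taking expectations proves (2). The second statement follows because each $\mathbb P(p_{(k)}\le t_k)$ is at most the probability of the union. ∎

Corollary 3.4 is the case $t_k=\lambda k/m$.

### A.3 Proof of Theorem 4.1

Fix a nonempty $I$, and let $\Sigma_I$ be the corresponding submatrix. The $t$ distribution functions converge uniformly to $\Phi$. So by Assumption 1, the bootstrap probability of the event $\{\min_kmp_{(k:I)}/k\le\alpha'm/|I|\}$ converges almost surely to
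$$J(\alpha',\Sigma_I)\ge\alpha'/H_m>\alpha.$$
By the conditional law of large numbers, almost surely $\lambda^*(I)\le\alpha'm/|I|$ for all large $n$ and all sufficiently large $B$. There are finitely many sets $I$, so (1) follows. Taking $I=\mathcal H$ gives the single-step comparison.

For the step-down comparison let $h=h(\alpha')$. There is nothing to prove if $h=0$. Otherwise let $I^*$ index the $h$ largest $p$-values, all of which exceed $\alpha'/h$. If $I^*\subset I_{j-1}$, then (1) gives $\lambda^*(I_{j-1})/m\le\alpha'/h$, and so $I^*\subset I_j$. By induction $I^*\subset\hat I$, whence $\lambda^*(\hat I)\le\alpha'm/h$. ∎

## Appendix B Correlation matrices with a large gain

### B.1 Setup

We condition on common factors, as in Finner et al. (2007), but let their number grow with $m$. Write $\lambda=\lambda_m$ and $s=\log(m/\lambda)\sim(1+a)\log m$. Fix $\theta>0$ with $a/(1+a)<\theta^2<1$, and fix a probability measure $\nu$ on an interval $[r_0,r_1]\subset(\theta,1)$.

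Let $q=q_m$ lie between positive constant multiples of $\lambda/s$ and $\lambda/\sqrt s$. Choose an integer $G$ with
$$\log G=\log q+\theta^2s+O(1).$$
Then $\log G/\log m\to\theta^2(1+a)-a\in(0,1)$. Define $w$ by $2G\bar\Phi(w)=q$, so that
$$w\sim\theta\sqrt{2s}\qquad\text{and}\qquad2G\phi(w)\sim qw.\tag{3}$$

Divide the $m$ indices into $G$ blocks of size at most $(1+o(1))m/G$. For $i$ in block $j$, set
$$Z_i=R_iW_j+\sqrt{1-R_i^2}\,\xi_i,$$
where the $W_j$ and $\xi_i$ are standard normal, the $R_i$ have law $\nu$, and all are independent. Given the $R_i$, the vector $Z$ is Gaussian with unit variances and nonnegative correlations. For some value of the $R_i$, its crossing probability is at most the unconditional one. It thus suffices to bound the latter.

Let $(Z_1,W_1,R_1)$ denote a statistic with its factor and loading. Then $Z_1$ is independent of $R_1$, and given $Z_1=z$ the density of $W_1$ is
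$$\kappa_0(z,v)=\int\frac1{\sqrt{1-r^2}}\,\phi\Big(\frac{v-rz}{\sqrt{1-r^2}}\Big)\,\nu(dr).$$
For $z,v\ge0$, let $\kappa(z,v)=\kappa_0(z,v)+\kappa_0(z,-v)$. This is the density of $|W_1|$ given $|Z_1|=z$, and it is bounded. Let $b(z)=\int_0^w\kappa(z,v)\,dv$.

**Lemma B.1.** *Suppose that for some $\eta>0$ and all large $m$,*
$$\lambda\Big(b(z)+\frac{\kappa(z,v)}{qw}\Big)\le1-5\eta\quad\text{for all }z\ge0,\ v\in[w-1,w].\tag{4}$$
*Then the crossing probability at level $\lambda$ is at most $(1+o(1))q$.*

*Proof.* We show that a crossing has probability $o(q)$ unless some $|W_j|$ exceeds $w$.

*The contribution of one block.* Let $y(z,v)=\kappa(z,v)/(2G\phi(v))$. Let $y_t(v)$ and $b_t$ be the means of $y(|Z_1|,v)$ and $b(|Z_1|)$ given $p_1\le t$. By Bayes' formula,
$$\mathbb P(p_1\le t\mid|W_1|=v)=Gt\,y_t(v)$$
and
$$b_t=\mathbb P(|W_1|\le w\mid p_1\le t)=G\,\mathbb E\big[y_t(|W_1|)\,1[|W_1|\le w]\big].$$

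Let $\delta=\max(q^{1/3},s^{-2})$, and define $w'\in(0,w)$ by $\phi(w)/\phi(w')=\delta$. Then $\delta\to0$ and $w-w'\to0$. By (3), uniformly in $z$ and $v$,
$$y(z,v)=(1+o(1))\,\frac{\kappa(z,v)}{qw}\,\frac{\phi(w)}{\phi(v)}.$$
For $v<w-1$ this gives $\lambda y(z,v)=O(se^{-w})=o(\delta)$. Combining this with (4) and averaging over $z$, we have, for large $m$ and all $t\in(0,1]$,
$$\lambda y_t(v)\le\delta\ \text{ for }v\le w',\qquad\lambda\big(b_t+y_t(v)\big)\le1-4\eta\ \text{ for }v\le w.\tag{5}$$

*A good event for the factors.* Let $\mathcal T$ consist of the $O(s)$ integer powers of $1+\eta$ in $[\lambda/m,1]$. Let $\Omega_m$ be the event on which

1. $\max_j|W_j|\le w$;
2. at most one $|W_j|$ exceeds $w'$;
3. $\sum_j\lambda y_t(|W_j|)\,1[|W_j|\le w']\le\lambda b_t+\eta$ for every $t\in\mathcal T$.

The first condition fails with probability at most $q$. The second fails with probability at most $(2G\bar\Phi(w'))^2\sim(q/\delta)^2=o(q)$.

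Each sum in the third condition has independent terms in $[0,\delta]$, and mean at most $\lambda b_t\le1$. By Bernstein's inequality, this condition fails with probability $O(se^{-\eta^2/(3\delta)})$. This is $o(q)$, because $s=O(q^{-2})$ and $\log(1/q)=O(s)$. Hence $\mathbb P(\Omega_m^c)\le(1+o(1))q$.

*Large ranks.* On $\Omega_m$, for $t\in\mathcal T$, (5) gives
$$\mathbb E[N(t)\mid W]\le(1+o(1))\,mt\sum_jy_t(|W_j|)\le(1+o(1))(1-3\eta)\frac{mt}\lambda.$$
Rounding $\lambda k/m$ up to $\mathcal T$ yields $\mathbb E[N(\lambda k/m)\mid W]\le(1-\eta)k$ for every $k$. Given $W$, this count is a sum of independent indicators. By Chernoff's bound it reaches $k$ with probability at most $e^{-\eta^2k/2}$. The sum of these bounds over $k>s^2$ is $o(q)$.

*Small ranks.* A crossing at some $k\le s^2$ requires $N(t)\ge1$ for $t=\lambda s^2/m$. The event $p_1\le t$ means that $|Z_1|\ge z_t$, where $z_t\sim\sqrt{2s}$. Hence
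$$\mathbb P(N(t)\ge1,\ \Omega_m)\le mt\,b_t\le\lambda s^2\,\bar\Phi(r_0z_t-w).$$
Since $r_0>\theta$, the last factor is exponentially small in $s$, and this probability is also $o(q)$. ∎

### B.2 Proof of Theorem 4.2

Suppose that $\nu$ has a continuous density, also denoted $\nu$, and distribution function $F_\nu$. Put $x=w/z$. We claim that, uniformly in $z>0$ and $v\in[w-1,w]$,
$$b(z)=F_\nu(x)+o(1)\qquad\text{and}\qquad w\,\kappa(z,v)=x\,\nu(x)+o(1).\tag{6}$$

If $0\le z<w$, then $rz\le r_1w$. So $b(z)\to1$ and $\kappa(z,v)$ is exponentially small in $w^2$, in agreement with (6).

Now let $z\ge w$. Given $Z_1=z$, we have $|W_1|/z=R_1+O_{\mathbb P}(1/w)$, which gives the first claim. The term $\kappa_0(z,-v)$ is exponentially small in $w^2$. Substituting $r=(v+u)/z$ gives
$$z\,\kappa_0(z,v)=\int\frac{\nu(r)}{\sqrt{1-r^2}}\,\phi\Big(\frac u{\sqrt{1-r^2}}\Big)\,du.$$
The integrand, extended by zero outside $[r_0,r_1]$, is uniformly continuous in $r$ and is bounded by a multiple of $\phi(u)$. Moreover $|r-x|\le(1+|u|)/w$. By dominated convergence the integral is $\nu(x)+o(1)$, uniformly. Multiplying by $x\le1$ proves (6).

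We now choose $\nu$. Let $\Lambda(y)=\int_0^ydu/(1-\lambda_0u)$, so that $-\log(1-\lambda_m)/\lambda_m\to\Lambda(1)$. Fix $c>\Lambda(1)/\log(1/\theta)$. There is a continuous $\psi\ge0$, with compact support in $(\theta,1)$, such that $\max\psi<c$ and $\int\psi(r)\,dr/r=\Lambda(1)$. Define $\nu$ by
$$\Lambda(F_\nu(x))=\int_0^x\psi(r)\,\frac{dr}r.$$
Then $x\nu(x)=\psi(x)(1-\lambda_0F_\nu(x))$.

Take $q=c\lambda/(2\theta^2s)$, so that $qw^2\sim c\lambda$. By (6), the left side of (4) equals
$$\lambda_0F_\nu(x)+\frac{x\nu(x)}c+o(1)=1-\big(1-\lambda_0F_\nu(x)\big)\Big(1-\frac{\psi(x)}c\Big)+o(1).$$
This is bounded away from 1, so Lemma B.1 applies. Letting $c$ decrease to its lower limit gives
$$\limsup_{m\to\infty}\frac{\log m}{-\log(1-\lambda_m)}\inf_\Sigma J(\lambda_m,\Sigma)\le\frac1{(1+a)\,\theta^2\log(1/\theta^2)},$$
where the infimum is over correlation matrices with nonnegative entries. The supremum of the denominator over $a/(1+a)<\theta^2<1$ is $\gamma(a)$. ∎

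### B.3 Proof of Corollary 4.3

Corollary 3.4 gives the upper bound on the gain and the lower bound on the size. Conversely, $J(\lambda,\Sigma)<\alpha$ implies $\lambda_\alpha(\Sigma)>\lambda$. The first statement therefore follows from Theorem 4.2 with $\lambda_m=m^{-a}$, on letting $a\to\infty$. The others follow by taking $\lambda_m=\lambda$. ∎

### B.4 Proof of Theorem 4.4b

Let $\nu$ be the point mass at $1/\sqrt2$. Since $a<1$, we can choose $\theta$ with $a/(1+a)<\theta^2<1/2$. Take $G=g^D$ for an integer $g$, and let the blocks be the residue classes modulo $g$. They have size $(1+o(1))m/G$ because $G=o(m)$. The field
$$Z_v=(W_{v\bmod g}+\xi_v)/\sqrt2$$
is stationary on $\mathbb Z^D$.

Here $b\le1$, and $\kappa(z,v)\le1/\sqrt\pi+o(1)$ for $v\ge w-1$. Take $q=c\lambda/(\theta\sqrt{2\pi s})$ with $c>1/(1-\lambda_0)$. The left side of (4) is then at most $\lambda_0+1/c+o(1)$, so Lemma B.1 applies. Letting $c\downarrow1/(1-\lambda_0)$ and $\theta\uparrow1/\sqrt2$ gives the result. ∎

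## Appendix C Proof of Theorem 4.4a

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that a set of standard Gaussian measure $u$ has Gaussian perimeter at least $\phi(\Phi^{-1}(u))$. By concavity, this is at least $\phi(0)(1-|2u-1|)$. The coarea formula then gives, for a Lipschitz function $M$ of a standard Gaussian vector and any Borel $\psi\ge0$,
$$\mathbb E\big[\psi(M)\|\nabla M\|\big]\ge\phi(0)\int\psi(y)\big(1-|2\,\mathbb P(M>y)-1|\big)\,dy.\tag{7}$$

Write $J=J(\lambda,\Sigma)$ and $s=\log(m/\lambda)$, and let $Z$ be the stationary Gaussian field on all of $\mathbb Z^D$. If the theorem failed, it would fail along a sequence with $m\to\infty$ and $J/\lambda\to0$. We fix a sequence with these two properties and prove that $\liminf J\sqrt{\pi s}/\lambda\ge1$. Fix constants $\eta\in(0,1/10)$ and $K\ge2$.

### C.1 A smoothed count

Like Wei (2026), we work with a smoothed count of exceedances, although ours is of a different form. For $z>0$, let
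$$f_z(x)=c_z\exp\big((1+\eta)\,z\min(|x|,z)\big),\qquad M=\frac1m\sum_{v\in\mathcal V}f_z(Z_v),$$
where $c_z$ is chosen so that $\mathbb Ef_z(Z_v)=1$.

Put $t(y)=\mathbb P(f_z(Z_v)\ge y)$. Then $\int_0^\infty t(y)\,dy=1$ and $M=\frac1m\int_0^\infty N(t(y))\,dy$. If there is no crossing, then $N(t)\le mt/\lambda$ for all $t$, and so $M\le1/\lambda$. Hence
$$\mathbb P(M>1/\lambda)\le J.\tag{8}$$

For $i\in\mathcal V$, let $\mathbb P_i$ have density $f_z(Z_i)$ with respect to $\mathbb P$. Their average $\bar{\mathbb P}$ has density $M$. By (8), uniformly in $z$,
$$\bar{\mathbb P}(1/\lambda<M\le K/\lambda)\le KJ/\lambda\to0.\tag{9}$$

Under $\mathbb P_i$, the variable $u=z(|Z_i|-z)$ has density proportional to
$$\exp\big((1+\eta)\min(u,0)-u-u^2/(2z^2)\big),\qquad u\ge-z^2.$$
Let $\Delta_z=[z-1/(\eta^2z),\,z]$. By dominated convergence, as $z\to\infty$,
$$\mathbb P_i(|Z_i|\in\Delta_z)\to\frac{1-e^{-1/\eta}}{1+\eta}>1-2\eta.$$
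So there are $z_0>1/\eta$ and $c>0$, depending only on $\eta$, such that for all $z\ge z_0$,
$$\mathbb P_i(|Z_i|\in\Delta_z)\ge1-2\eta\qquad\text{and}\qquad2f_z\phi\ge cz\ \text{ on }\Delta_z.\tag{10}$$

### C.2 Choosing the height

Let $\chi(y)=\min(1,(\lambda y-1)_+)$. The function $z\mapsto\mathbb E[M\chi(M)]$ is continuous. At $z=z_0$ it is at most $J\max f_{z_0}$, which tends to zero.

Now take $z=\sqrt{2s}+1$. By (10), $f_z$ is at least a constant multiple of $e^{z^2/2}\ge e^{\sqrt{2s}}m/\lambda$ on $\Delta_z$. For large $m$, the event $|Z_i|\in\Delta_z$ therefore forces $M\ge2/\lambda$, and so $\mathbb E[M\chi(M)]\ge1-2\eta$.

We can thus fix $z\in[z_0,\sqrt{2s}+1]$ such that $\mathbb E[M\chi(M)]=1/2$. By (9),
$$\bar{\mathbb P}(M>y)=\tfrac12+o(1)\quad\text{uniformly for }y\in[1/\lambda,K/\lambda].\tag{11}$$

### C.3 Using stationarity

We next show that (11) nearly holds for most of the individual $\mathbb P_i$. Let
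$$M_i=\frac1m\sum_{v\in i+\mathcal V-\mathcal V}f_z(Z_v),\qquad M^+=\frac1m\sum_{v\in\mathcal V+\mathcal V-\mathcal V}f_z(Z_v).$$
Then $M\le M_i\le M^+$ for $i\in\mathcal V$, and $\mathbb EM^+\le3^D\omega$. By stationarity, the law of $M_i$ under $\mathbb P_i$ does not depend on $i$. With $\delta=3^D\omega/K$, it follows that for every $i$,
$$\begin{aligned}\mathbb P_i(M>K/\lambda)&\le\mathbb P_i(M_i>K/\lambda)\le\bar{\mathbb P}(M^+>K/\lambda)\\&\le\bar{\mathbb P}(M>1/\lambda)+\lambda^{-1}\,\mathbb P(M^+>K/\lambda)\le\tfrac12+\delta+o(1).\end{aligned}$$
By (11), the left side has average $1/2+o(1)$ over $i$. Its mean absolute deviation from $1/2$ is therefore at most $2\delta+o(1)$. Using (9) again, uniformly for $y\in[1/\lambda,K/\lambda]$,
$$\frac1m\sum_i\big|2\,\mathbb P_i(M>y)-1\big|\le4\delta+o(1).\tag{12}$$

### C.4 Applying isoperimetry

For $v\in\mathcal V$ write $Z_v=\langle a_v,\xi\rangle$, where $\xi$ is a standard Gaussian vector and $\|a_v\|=1$. Then $M$ is an even Lipschitz function of $\xi$. Let $A=\{v\in\mathcal V:|Z_v|<z\}$ and $\mu_v=f_z(Z_v)/m$. Almost everywhere,
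$$\nabla M=(1+\eta)\,z\,\bar a,\qquad\text{where }\ \bar a=\sum_{v\in A}\mu_v\operatorname{sign}(Z_v)\,a_v.$$
In particular $\|\nabla M\|\le2zM$. Let $\Pi_i$ be the projection orthogonal to $a_i$.

Let $\mathbb Q_i$ be $\mathbb P_i$ conditioned on $Z_i\in\Delta_z$. For even functions of $\xi$, this is the same as conditioning on $|Z_i|\in\Delta_z$. By (10), the laws of $M$ under $\mathbb Q_i$ and $\mathbb P_i$ are within $2\eta$ in total variation.

Under $\mathbb Q_i$, the vector $\Pi_i\xi$ is standard Gaussian and independent of $Z_i$. The density of $Z_i$ on the interval $\Delta_z$ is at least $cz$. Its quantile transform thus represents $Z_i$ as a $1/(cz)$-Lipschitz function of a standard normal variable. In these coordinates, $M$ is a Lipschitz function of a standard Gaussian vector, with gradient norm at most
$$\Gamma_i=\|\Pi_i\nabla M\|+2M/c.$$
Apply (7) with $\psi(y)=y^{-2}1[1/\lambda<y\le K/\lambda]$, and average over $i$ using (12). This gives
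$$\frac1m\sum_i\mathbb E_{\mathbb Q_i}[\psi(M)\Gamma_i]\ge\phi(0)\,\lambda\,(1-1/K)\big(1-4\delta-4\eta-o(1)\big).\tag{13}$$

### C.5 Bounding the gradient

Let $\mu=\sum_{i\in A}\mu_i\le M$. By the Cauchy–Schwarz inequality,
$$\|\bar a\|^4=\Big(\sum_{i\in A}\mu_i\operatorname{sign}(Z_i)\langle a_i,\bar a\rangle\Big)^2\le\mu\sum_{i\in A}\mu_i\langle a_i,\bar a\rangle^2.$$
A second application gives
$$\Big(\sum_{i\in A}\mu_i\|\Pi_i\bar a\|\Big)^2\le\mu\sum_{i\in A}\mu_i\big(\|\bar a\|^2-\langle a_i,\bar a\rangle^2\big)\le\mu^2\|\bar a\|^2-\|\bar a\|^4\le\frac{\mu^4}4.$$
Therefore
$$\sum_{i\in A}\mu_i\Gamma_i\le\Big(\frac{(1+\eta)z}2+\frac2c\Big)M^2.$$
By (10) and (8), the left side of (13) is at most
$$\frac1{1-2\eta}\,\mathbb E\Big[\psi(M)\sum_{i\in A}\mu_i\Gamma_i\Big]\le\frac J{1-2\eta}\Big(\frac{(1+\eta)z}2+\frac2c\Big).$$
Since $z\le\sqrt{2s}+1$ and $s\to\infty$, we conclude that
$$\liminf\frac{J\sqrt{\pi s}}\lambda\ge\frac{(1-2\eta)(1-1/K)(1-4\delta-4\eta)}{1+\eta}.$$
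Letting $K\to\infty$ and $\eta\to0$ completes the proof. ∎
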